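# Reinforcement Learning in Linearly Realizable MDPs Is Quasi-Polynomial with One Revisit per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimal Q-function of a Markov decision process (MDP) is linear in $d$ known features and has a sub-optimality gap. Online learning can then require exponentially many samples, whereas polynomially many suffice if the learner may return to visited states as often as it likes. We ask what happens when each visited state may be sampled from at most $b$ times. The case $b=1$ is online learning, and $b=2$ grants a single retry.

For $b\ge 2$ and $A$ actions, we show that over a wide range of parameters the minimax sample complexity is $d^{(1/2+o(1))\log_b A}$, up to a fixed polynomial factor. With polynomially many actions, one revisit per state therefore lowers the complexity from exponential to quasi-polynomial, and no constant number of revisits makes it polynomial. When the number of actions is unrestricted, polynomial sample complexity is possible if and only if $b=\Omega(\sqrt d)$.

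## 1 Introduction

Whether a low-dimensional representation makes reinforcement learning (RL) sample-efficient depends on how samples may be collected. The ability to save a state and reload it can separate a tractable problem from an intractable one. This paper determines how much of that ability is needed at any single state.

### 1.1 Linear $Q^\star$ and state revisiting

In the linear $Q^\star$ problem, the optimal Q-function of an MDP with horizon $H$ is a linear combination of $d$ known features. Three results frame our question.

- *No gap.* Exponentially many samples can be necessary, even with a generative model (Weisz et al., 2021a, 2022).
- *A gap, with online access.* The problem remains exponentially hard when every sub-optimal action loses at least a constant $\Delta$ (Wang et al., 2021).
- *A gap, with state revisiting.* Li et al. (2021) let the learner return to earlier states of the current episode. Their algorithm LinQ-LSVI-UCB has polynomial sample complexity and makes $\widetilde O(d^2H^5/\Delta^2)$ revisits in total.

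### 1.2 Limiting the revisits of each state

The guarantee of Li et al. limits revisiting only in aggregate. It allows polynomially many reloads of one save point, and drawing that many samples from a state amounts to having a generative model there. It is natural to ask whether this is essential.

> If each save point can be reloaded only $b-1$ times, how many samples does the linear $Q^\star$ problem require?

Equivalently, each episode is a search tree with branching factor at most $b$. For small $b$ the learner cannot estimate the value of any individual state, so arguments based on repeated evaluation no longer apply.

### 1.3 Our contributions

- *An algorithm for every $b\ge2$.* With $A$ actions, its sample complexity is $(8\sqrt{d+1})^{\log_b A}\,\mathsf{poly}(d,H,1/\Delta)$, up to logarithmic factors. Its regret and its number of revisits do not grow with the number of episodes, even for adversarial initial states.
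- *A matching lower bound.* The exponent $\frac12\log_bA$ is sharp, including the constant $\frac12$.
- *A threshold for arbitrary action sets.* A branching factor $b\ge8\sqrt{d+1}$ gives polynomial sample complexity regardless of $A$, for every horizon and gap. No $b=o(\sqrt d)$ does.

For $A=H=d$ and $\Delta=1$, the results are as follows.

| Branching factor | Minimax sample complexity |
|---|---|
| $b=1$ (online RL) | at least $\exp(d^{\Omega(1)})$ |
| $b=2$ (one revisit per state) | $d^{(1/2+o(1))\log_2 d}$ |
| $2\le b\le d^{o(1)}$ | $d^{(1/2+o(1))\log_b d}$ |
| $b\ge d^{\Omega(1)}$ | $\mathsf{poly}(d)$ |

## 2 Model and assumptions

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $\|v\|_M^2=\langle v,Mv\rangle$. Logarithms are natural unless a base is shown. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in its argument.

### 2.1 Basics of Markov decision processes

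An MDP has a finite state space, $A$ actions, a horizon $H$, transition kernels $P_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$. A policy $\pi=(\pi_h)_{h\in[H]}$ is a sequence of maps from states to actions, and $V_h^\pi$ is its value function. The optimal values satisfy $V^\star_{H+1}=0$ and
$$Q_h^\star(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}V_{h+1}^\star(s'),\qquad V_h^\star(s)=\max_aQ^\star_h(s,a).$$

### 2.2 Key assumptions

We use the assumptions and normalization of Li et al. (2021).

**Assumption 1 (linear $Q^\star$).** There are known features $\varphi_h(s,a)\in\mathbb R^d$ and unknown vectors $\theta^\star_h$ such that, for all $(s,a,h)$,
$$Q_h^\star(s,a)=\langle\varphi_h(s,a),\theta_h^\star\rangle,\qquad\|\varphi_h(s,a)\|_2\le1,\qquad\|\theta_h^\star\|_2\le2H\sqrt d.$$

**Assumption 2 (gap).** For a known $\Delta\in(0,1]$, every difference $V_h^\star(s)-Q_h^\star(s,a)$ is either zero or at least $\Delta$. Optimal actions need not be unique.

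### 2.3 RL under sampling with bounded branching

**The sampling protocol.** An episode starts with a tree consisting of one node $(1,s_1)$. The learner repeats the following operation until it chooses to end the episode.

1. Select a node $(h,s)$ with $h\le H$ and fewer than $b$ children, and select an action $a$.
2. Observe $r_h(s,a)$ and attach a child $(h+1,s')$, where $s'\sim P_h(\cdot\mid s,a)$ is a fresh draw.

Each operation is one *sample*. A sample from a node that already has a child is a *revisit*. The cap applies to nodes, so arriving at the same state again creates a new save point.

**Regret and sample complexity.** In episode $n$, nature chooses the initial state $s_1^{(n)}$, possibly adaptively. If $\pi^{(n)}$ is the learner's policy at the start of that episode, we set
$$\mathsf{Regret}(N)=\sum_{n\le N}\big(V_1^\star-V_1^{\pi^{(n)}}\big)\big(s_1^{(n)}\big).$$

The minimax sample complexity $T^\star=T^\star(b,A,d,H,\Delta)$ is the smallest $T$ for which some learner has the following guarantee on every MDP satisfying Assumptions 1 and 2. Given the features and a fixed initial state $s_1$, it draws at most $T$ samples. With probability at least $3/4$, it outputs a policy $\pi$ with $V_1^\pi(s_1)\ge V_1^\star(s_1)-\Delta/2$.

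## 3 Algorithm and main results

### 3.1 Algorithm

Fitting a linear model to biased targets can amplify the bias by a factor of about $\sqrt d$. We offset this loss by branching. At an uncertain state we grow a $b$-ary tree of depth $k$, called a *block*. If the uncertainty at its top is caused by uncertainty at its leaves, then the leaves together carry about $b^k/\sqrt d$ times as much. Once $b^k\gg\sqrt d$, most uncertainty in a finite search tree cannot be explained in this way, so learning must make progress. The price is that good actions inside the block must be found by exploration, which costs a factor $A^{k-1}$.

**Parameters.** Fix $\delta\in(0,1)$ and integers $k,\ell\ge1$ satisfying
$$b^k\ge8\tau,\qquad\text{where }D=\binom{d+\ell}{\ell},\quad\tau=D^{1/(2\ell)}\le\sqrt{d+1}.\tag{1}$$
The main case is $\ell=1$. Larger $\ell$ is used only in Corollary 2. For a sufficiently large absolute constant $C$, set
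$$\varepsilon=\frac{\Delta}{100\tau},\qquad\mu=\frac{\varepsilon}{4H},\qquad\lambda=\frac{\mu^2}{HA^{k-1}},\qquad\iota=\log A^{k-1}+k\ell\log\frac{2dH}{\delta\Delta},$$
$$\eta=\frac{\Delta^2}{C^2A^{k-1}\tau^2DH^3\iota},\qquad n_0=\left\lceil\frac{C^3A^{k-1}\tau^2D^2H^4\iota^2}{\Delta^3}\right\rceil.\tag{2}$$
Let $\mathcal N$ be an $\varepsilon$-net of the ball of radius $2H\sqrt d$ in $\mathbb R^d$, contained in that ball, with $|\mathcal N|\le(1+4H\sqrt d/\varepsilon)^d$.

**Confidence intervals.** We work in the $D$-dimensional Euclidean space of symmetric $\ell$-tensors over $\mathbb R^{d+1}$. Define $\psi(\theta)=(1,\theta)^{\otimes\ell}$ and $v_x(c)=(-c,x)^{\otimes\ell}$, so that
$$\langle v_x(c),\psi(\theta)\rangle=(\langle x,\theta\rangle-c)^\ell.$$
Each step $h$ has a positive definite operator $\Lambda_h$, initially $(10H^2d)^{-\ell}I$. Put $F_h(\theta)=\|\psi(\theta)\|^2_{\Lambda_h}$ and
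$$c_h(x)\in\arg\min_{c\in\mathbb R}\|v_x(c)\|_{\Lambda_h^{-1}},\qquad u_h(x)=\|v_x(c_h(x))\|_{\Lambda_h^{-1}}^{1/\ell}.$$
By the Cauchy–Schwarz inequality,
$$F_h(\theta)\le1\quad\Longrightarrow\quad|\langle x,\theta\rangle-c_h(x)|\le u_h(x)\ \text{ for all }x.\tag{3}$$
The *optimistic policy* selects an action maximizing $(c_h+u_h)(\varphi_h(s,a))$. Throughout, ties are broken by a fixed rule. We let $\pi^{(n)}$ be the optimistic policy at the start of episode $n$.

> **Algorithm 1.** In episode $n$, call $\mathsf{Visit}(1,s_1^{(n)})$. The procedure $\mathsf{Visit}(h,s)$ returns an interval.
>
> 1. If $h=H+1$, return $[0,0]$.
> 2. Let $a$ be the optimistic action, and set $x=\varphi_h(s,a)$, $c=c_h(x)$, $u=u_h(x)$.
> 3. If $u<\Delta/4$, draw one child $s'$ using $a$ and return $r_h(s,a)+\mathsf{Visit}(h+1,s')$.
> 4. Otherwise, *open a block* of depth $k'=\min\{k,H+1-h\}$ and draw a policy $\pi$ from the distribution $\nu$ defined below. Grow a complete $b$-ary tree of depth $k'$ in depth-first order, playing $a$ at the top and $\pi$ below it.
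> 5. On reaching the $i$-th leaf $s^i$, with total reward $r^i$ along its branch, set $[L^i,U^i]=r^i+\mathsf{Visit}(h+k',s^i)$.
> 6. After the last leaf, *close the block* by performing updates (5) and (6).
> 7. Return $[c-u-\varepsilon,\,c+u+\varepsilon]$, using the values from line 2, with both endpoints clipped to $[0,H+1-h]$.

For a block, let $L$ and $U$ be the averages of the $L^i$ and the $U^i$. Then $0\le L\le U\le H$. Define
$$\bar u=\min\{u,H\},\qquad y=\frac{L+U}2,\qquad B=\frac{U-L}2+2\varepsilon.$$

**Choosing the policy inside a block.** An *expert* for step $h$ is a tuple $\boldsymbol\theta=(\theta_h,\dots,\theta_{h+k'-1})\in\mathcal N^{k'}$. At each step $j$ with $h<j<h+k'$, its policy is greedy for $\langle\varphi_j(\cdot,\cdot),\theta_j\rangle$. It has a weight $\omega_h(\boldsymbol\theta)$, initially $1$. In the current block it also has a score
$$\zeta(\boldsymbol\theta)=\mathbb 1\{F_h(\theta_h)\le1\}\,\big(2F_h(\theta_h)-1\big)^+\,\frac{\bar u}{u}\left(\frac{\langle x,\theta_h\rangle-c}{u}\right)^{2\ell-1}.\tag{4}$$
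By (3), $|\zeta|\le1$. The score is positive for experts that are near exclusion and predict a value above $c$.

The distribution $\nu$ is a mixture. With probability $1-\mu$, it selects the policy of an expert drawn proportionally to $\omega_h\zeta^+$, or uniformly if all these numbers vanish. With probability $\mu$, it selects a uniformly random fixed sequence of $k'-1$ actions.

A policy *agrees with* branch $i$ if it prescribes the $k'-1$ actions taken on that branch below the top. Let $\nu^i\ge\mu A^{-(k-1)}$ be the $\nu$-probability of agreement, and put
$$\widehat U(\boldsymbol\theta)=b^{-k'}\sum_i\frac{\mathbb 1\{\boldsymbol\theta\text{ agrees with branch }i\}}{\nu^i}\,U^i.$$
The weights are updated by
$$\omega_h\leftarrow\omega_h\,\big(1+\lambda(1-\mu)\zeta^+\widehat U\big)\big(1-\lambda\zeta^+U\big).\tag{5}$$

**Updating the ellipsoid.** Let $p=v_x(c)/u^\ell$ and $p_\perp=-v_x'(c)/(\ell u^{\ell-1})$, where the derivative is taken in $c$. Set
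$$\alpha=\eta\frac{\bar u}u(u-\tau B),\qquad\sigma=\eta\frac{\bar u}u(y-c),\qquad\rho=\frac{4\eta\tau B}{D},\qquad\tilde p=(1+\alpha)p-\sigma p_\perp,$$
and update
$$\Lambda_h\leftarrow(1-\rho)\big(\Lambda_h-pp^\top+\tilde p\tilde p^\top\big).\tag{6}$$
Unlike a least-squares confidence set, this ellipsoid can grow. It does so when the feedback interval is too wide to be informative.

### 3.2 Theoretical guarantees

**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (1) hold. Algorithm 1 has branching factor at most $b$. With probability at least $1-\delta$, it makes at most $b^kn_0$ revisits over its entire run, and
$$\mathsf{Regret}(N)\le3Hn_0\qquad\text{for all }N.$$

**Theorem 2.** Let $b,g,m\ge1$ and $q\ge2$ be integers. Set $k=gm$ and $K=1+\lceil k\log q\rceil$. If
$$A\ge kq,\qquad H\ge2gK,\qquad d\ge\big((8K)^3b^g\big)^{2(m+1)},\qquad\Delta\le H/d,$$
then $T^\star\ge(q^k-4)/8$.

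**The sharp exponent.** The two theorems meet at $k\approx\frac12\log_bd$.

**Corollary 1.** For every $b\ge2$,
$$T^\star\le\widetilde O\Big((8\sqrt{d+1})^{\log_bA}\,d^4H^6\Delta^{-4}\Big).\tag{7}$$
Suppose further that $d\to\infty$ with
$$2\le b\le d^{o(1)},\qquad(\log d)^{\omega(1)}\le A\le\exp(d^{o(1)}),\qquad d\le H\le d^{O(1)},\qquad\Delta\ge d^{-O(1)}.$$
Then
$$d^{(1/2-o(1))\log_bA}\ \le\ T^\star\ \le\ d^{(1/2+o(1))\log_bA+O(1)}.$$

**Arbitrary action sets.** When $k=1$, the bound in Theorem 1 does not involve $A$.

**Corollary 2.** For every $b\ge20$,
$$\sup_AT^\star\le b^{O(d/b^2)}\,\mathsf{poly}(d,H,1/\Delta).$$
There is also an absolute constant $c_0>0$ such that, whenever $1\le b\le c_0\sqrt d$ and $H\ge d^2$,
$$\sup_AT^\star\ge\max\big\{e^{c_0d/b^2},\ d^{\,c_0\sqrt d/b}\big\}.$$
Hence a bound $\mathsf{poly}(d,H,1/\Delta)$ valid for all $A$ exists if and only if $b=\Omega(\sqrt d)$.

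**Comparison to LinQ-LSVI-UCB.** Algorithm 1 fits the protocol of Li et al. (2021), since it extends every path to step $H$ and returns only to ancestors in the current episode. At $b=\lceil8\sqrt{d+1}\rceil$, it revisits each node $O(\sqrt d)$ times, independently of $H$ and $\Delta$. Its total number of revisits is then $\widetilde O(d^{3.5}H^4/\Delta^3)$, which is worse than theirs in $d$ and $\Delta$. We have not optimized these polynomial factors.

**Computation.** For $k=\ell=1$, no experts are needed and each sample costs $O(d^2A)$ arithmetic operations. For $k\ge2$, the algorithm keeps exponentially many weights, so the guarantee is statistical only.

## 4 Additional related works

**Local access.** Revisiting has been used under linear $V^\star$ (Weisz et al., 2021b), linear $Q^\pi$ for all policies (Yin et al., 2022), and coverability (Mhammedi et al., 2024). These methods average many draws from the same state. Ke et al. (2026) avoid resets under linear $Q^\pi$ with deterministic dynamics, and Li (2026) studies policy learning with resets to an exploratory distribution. To our knowledge, the linear $Q^\star$ problem has not been studied under a cap on the draws per state.

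**Hard instances.** Our construction builds on two earlier ones. Wang et al. (2021) hide information by letting trajectories leak into an absorbing state. Weisz et al. (2022) reduce the number of actions by spelling a secret word over several steps. They also anticipated that the two ideas would combine into an online lower bound with a gap, which corresponds to $b=1$ in Theorem 2. Our addition is a construction that withstands branching $b$ in dimension only $b^{(2+o(1))k}$, as the sharp exponent requires. The lower bound in Corollary 2 is a direct adaptation of Wang et al.

**Algorithmic ingredients.** The $\sqrt d$ amplification of bias is studied by Du et al. (2020) and Lattimore et al. (2020). Reducing such a factor to $D^{1/(2\ell)}$ by tensor powers is an idea from convex geometry (Barvinok, 2014). Using the gap to continue a rollout until an uncertain state appears follows Du et al. (2019) and Li et al. (2021). Update (5) combines EXP4 (Auer et al., 2002) with time-selection weights (Blum and Mansour, 2007), and the determinant argument for (6) is in the tradition of the ellipsoid method.

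## 5 Analysis

### 5.1 Main steps for proving Theorem 1

Let $\bar\theta_h\in\mathcal N$ be within $\varepsilon$ of $\theta_h^\star$. Call $\Lambda_h$ *valid* if $F_h(\bar\theta_h)\le1$. Initially $F_h(\bar\theta_h)\le1/2$, since $\|\psi(\bar\theta_h)\|_2^2\le(5H^2d)^\ell$.

Recursive calls move to later steps. Hence blocks opened at the same step $h$ do not overlap in time, and $\Lambda_h$ and $\omega_h$ stay fixed while one of them is open. For such a block, let $\bar{\boldsymbol\theta}=(\bar\theta_h,\dots,\bar\theta_{h+k'-1})$ and define
$$\bar\zeta=\zeta(\bar{\boldsymbol\theta}),\qquad e=\bar\zeta\,\big(\langle x,\bar\theta_h\rangle-y\big)-|\bar\zeta|B.$$
Finally, set
$$\xi=\eta\tau H,\qquad R=\lambda^{-1}\Big(k\log|\mathcal N|+2\log\frac{4H}\delta\Big)=O\Big(\frac{A^{k-1}\tau^2DH^3\iota}{\Delta^2}\Big).$$
By (2), $\eta R=O(C^{-2})$ and $\xi^2n_0\le2/C$. For large $C$ we therefore have
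$$\xi\le\tfrac14,\qquad2\eta R+63\xi^2n_0\le\tfrac14,\qquad\eta n_0\Delta\ge CHD\iota.\tag{8}$$

**Step 1: valid ellipsoids give valid intervals.** Suppose that $\Lambda_h$ is valid in line 2. By (3) and the choice of $a$,
$$c-u-\varepsilon\le Q_h^\star(s,a)\le V_h^\star(s)\le c+u+\varepsilon.\tag{9}$$
Thus the interval in line 7 contains $V_h^\star(s)$. If $u<\Delta/4$, then $2(u+\varepsilon)<\Delta$, so the action played in line 3 is optimal.

**Step 2: controlling the feedback.** Actions inside a block may be sub-optimal, so $U$ may underestimate $Q^\star_h(s,a)$. The expert weights control this error.

**Lemma 1.** With probability at least $1-\delta/2$, the following holds for all $h$ and $n$. If all ellipsoids are valid at all times before the $n$-th block at step $h$ is closed, then the sum of $e$ over the first $n$ blocks at step $h$ is at most $R$.

The proof is in Appendix A.1. We work on this event in Steps 3 and 4.

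**Step 3: the ellipsoids remain valid.** Let $\Phi(F)=\big((F-\frac12)^+\big)^2$. The next lemma is proved in Appendix A.2.

**Lemma 2.** Suppose that (6) changes $\Lambda$ to $\Lambda'$, and changes $F_h(\bar\theta_h)$ from $F$ to $F'$.

(a) $\Lambda'$ is positive definite, and $\log\det\Lambda'-\log\det\Lambda\ge2\eta(\bar u-3\tau B)-10\xi^2$.

(b) If $\Lambda$ is valid, then $\Phi(F')\le\Phi(F)+2\eta e+63\xi^2$.

(c) If $\Lambda$ is valid, then $\operatorname{tr}\Lambda'\le\operatorname{tr}\Lambda+2(10H/\Delta)^{2\ell}$.

Order all blocks by closing time. Suppose that validity holds until the $n$-th closing, where $n\le n_0$, and that this block is at step $h$. Sum Lemma 2(b) over the blocks at step $h$. Lemma 1 and (8) then show that, after the update,
$$\Phi\big(F_h(\bar\theta_h)\big)\le2\eta R+63\xi^2n_0\le\tfrac14.$$
So $\Lambda_h$ is still valid. By induction, validity holds through the first $n_0$ closings.

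**Step 4: bounding the number of blocks.** Suppose that $n_0$ blocks get closed. All sums in this step range over the first $n_0$ of them.

Consider a leaf of one of these blocks. The call to $\mathsf{Visit}$ at this leaf may reach step $H+1$ without opening a block, in which case it returns a single point. Otherwise it returns an interval of half-width at most $\bar u+\varepsilon$, where $\bar u$ belongs to the first block it opens. That block is also among the first $n_0$ closed, and distinct leaves give distinct blocks. Blocks of depth less than $k$ have only leaves of the first kind. Therefore
$$\sum B\le b^{-k}\sum(\bar u+\varepsilon)+2\varepsilon n_0.$$
Every block has $\bar u\ge\Delta/4=25\tau\varepsilon$. Together with (1), this gives
$$3\tau\sum B\le\Big(\frac38\cdot\frac{26}{25}+\frac6{25}\Big)\sum\bar u\le\frac23\sum\bar u.$$
Hence $\sum(\bar u-3\tau B)\ge n_0\Delta/12$. By Lemma 2(a) and (8), $\sum_h\log\det\Lambda_h$ has increased by at least
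$$\eta n_0\Delta/6-10\xi^2n_0\ge CHD\iota/6-1.$$

On the other hand, $\det\Lambda\le(\operatorname{tr}\Lambda/D)^D$. By Lemma 2(c) and $D\ge2$, the increase is at most
$$HD\log\Big(1+n_0\big(1000H^4d/\Delta^2\big)^\ell\Big)\le HD\big(3\log C+O(\iota)\big),$$
where the implied constant does not depend on $C$. Since $\iota\ge\log2$, the two bounds contradict each other for large $C$.

Every opened block is eventually closed, because episodes are finite trees. Thus fewer than $n_0$ blocks are ever opened, and the ellipsoids are always valid.

**Step 5: revisits and regret.** Each node receives at most $b$ children. Revisits occur only in blocks, and each block makes $b^{k'}-1$ of them. This proves the bound on revisits.

Let $p_n$ be the conditional probability that episode $n$ opens a block, given the past and $s_1^{(n)}$. The episode follows $\pi^{(n)}$ until its first block. If the ellipsoids are valid, Step 1 shows that $\pi^{(n)}$ plays a sub-optimal action with probability at most $p_n$, so its regret is at most $Hp_n$.

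Apply Lemma 4 (Appendix A.4) to the indicators of opening a block, with both of its parameters $\lambda,\mu$ equal to $1/2$. Outside a further event of probability $\delta/2$, it gives $\sum_np_n\le2n_0+4\log(2/\delta)\le3n_0$. ∎

### 5.2 Main steps for proving Theorem 2

A *word* is an element of $\mathbb Z_q^g$. The hard MDP hides a list of $m$ words, which the learner tries to match by rewriting one word at a time.

**Step 1: similarity kernels.** Call kernels $\kappa_0,\dots,\kappa_K$ on pairs of words *admissible of length $M$* if they have the following properties.

- **(K1)** There are functions $\chi_{t,l,j}:\mathbb Z_q\to\{\pm1\}$ such that
$$\kappa_t(x,y)=\frac1M\sum_{l=1}^M\prod_{j=1}^g\chi_{t,l,j}(x_j)\chi_{t,l,j}(y_j).$$
In particular, $\kappa_t(x,x)=1$.
- **(K2)** All values $\kappa_t(x,y)$ with $x\ne y$ lie in an interval $[\kappa_-,\kappa_+]$, where $\kappa_+^2<\kappa_-$ and $\kappa_+\le1/(4b^g)$.
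- **(K3)** Let $t'<t$, let $x,y,z$ be words, and let $J\subseteq[g]$ satisfy $y_J\ne x_J$. If $y^\circ$ equals $y$ on $J$ and $z$ outside $J$, then
$$\kappa_{t'}(x,y)\kappa_t(y,z)\le\kappa_{t'}(x,y^\circ)\kappa_t(y^\circ,z).$$

Property (K3) ensures that copying the secret stays optimal even after a mistake, which is what keeps $Q^\star$ linear.

**Lemma 3.** There are admissible kernels of length $M=50000\,b^{2g}g^2K^3$.

The proof is in Appendix A.3.

**Step 2: the MDP.** Fix a secret $w^\star=(w_1^\star,\dots,w_m^\star)$. There are two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. The only nonzero reward is $1$, received in $\mathsf{win}$ at each step $h>gK$. Let $H_0=H-gK\ge H/2$.

The first $gK$ steps form $K$ phases of length $g$. A state in phase $t$ records a list of words $w=(w_1,\dots,w_m)$ with time stamps $t_1,\dots,t_m\in\{0,\dots,t-1\}$. Initially all words and stamps are zero. The state also records the phase and the actions taken so far in it.

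The first action of a phase is a triple $(i,j,c)\in[m]\times[g]\times(\mathbb Z_q\setminus\{0\})$. It begins a new word $y$ by setting $y_j=w_{i,j}+c$, which forces $y\ne w_i$. The other $g-1$ actions choose the remaining symbols of $y$ in increasing order of position. When $y$ is complete, the transition is as follows.

1. With probability $1-\kappa_{t_i}(w_i,y)$, move to $\mathsf{lose}$.
2. Otherwise, replace $(w_i,t_i)$ by $(y,t)$. If now $w=w^\star$, move to $\mathsf{win}$.
3. If $w\ne w^\star$ and $t<K$, begin the next phase.
4. If $w\ne w^\star$ and $t=K$, move to $\mathsf{win}$ with probability $\prod_{i'}\kappa_{t_{i'}}(w_{i'},w_{i'}^\star)$, and otherwise to $\mathsf{lose}$.

Each state needs at most $kq$ actions, and we pad with duplicates. At steps to which it does not belong, a state behaves like $\mathsf{lose}$.

**Step 3: the optimal values.** Consider a non-absorbing state–action pair in phase $t$. After the action, a replacement for word $i$ has been specified on some set $J$ of positions. Complete it to a word $y^\circ$ by copying $w_i^\star$ outside $J$. We claim that
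$$Q^\star_h(s,a)=H_0\,\kappa_{t_i}(w_i,y^\circ)\,\kappa_t(y^\circ,w_i^\star)\prod_{i'\ne i}\kappa_{t_{i'}}(w_{i'},w^\star_{i'}),\tag{10}$$
and that a state at the start of a phase with $w\ne w^\star$ has
$$V_h^\star(s)=H_0\prod_{i'}\kappa_{t_{i'}}(w_{i'},w_{i'}^\star).\tag{11}$$

We use backward induction. At the last step of a phase, each of outcomes 2–4 has expected continuation value equal to the right side of (11) for the updated list. This gives (10) at that step.

At a state strictly inside a phase, (K3) shows that (10) is maximized by copying the next symbol of $w_i^\star$. This gives (10) one step earlier.

Now consider the start of a phase, with $w\ne w^\star$. An action with $y_j=w^\star_{i,j}$ exists. It has $y^\circ=w_i^\star$, so it attains (11). Any other action has $y^\circ\notin\{w_i,w_i^\star\}$, and hence
$$\kappa_{t_i}(w_i,y^\circ)\kappa_t(y^\circ,w_i^\star)\le\kappa_+^2<\kappa_{t_i}(w_i,w_i^\star).$$
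This proves (11). It also shows that the optimal actions at such a state are exactly those with $y_j=w_{i,j}^\star$.

No transition enters a start-of-phase state with $w=w^\star$, so (11) is never needed there. Formula (10) holds at all non-absorbing states.

**Step 4: linearity and the gap.** Fix a step $h$. Define the *type* of a state–action pair to be its time stamps together with the indices $(i,j)$ chosen at the start of the phase. There are at most $kK^m$ types, and the type determines $J$.

Expand the $m+1$ kernels in (10) using (K1). This writes $Q^\star_h(s,a)/H_0$ as an average of $M^{m+1}$ terms. Each term is a product of two signs. The first does not depend on $w^\star$, and the second depends on $(s,a)$ only through its type.

Use one coordinate for each type and term. On the coordinates of its own type, $\varphi_h(s,a)$ equals the first sign divided by $M^{m+1}$, and elsewhere it is zero. The vector $\theta_h^\star$ equals $H_0$ times the second sign. One more coordinate represents $\mathsf{win}$, and $\mathsf{lose}$ has feature zero.

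The features do not depend on $w^\star$. Since $g\le k\le K/\log2$, their dimension is at most
$$1+kK^mM^{m+1}\le(2KM)^{m+1}\le\big((8K)^6b^{2g}\big)^{m+1}\le d.$$
Moreover, $\|\varphi_h\|_2\le1$ and $\|\theta_h^\star\|_2\le H\sqrt d$, so Assumption 1 holds.

All values in (10) are integer multiples of $H_0M^{-(m+1)}\ge H/d$. At absorbing states all actions are optimal. Hence Assumption 2 holds at every state.

**Step 5: the secret stays hidden.** Let $\mathcal M_0$ be the MDP that omits the test $w=w^\star$ and always ends phase $K$ in $\mathsf{lose}$. Run a learner with budget $T$ in $\mathcal M_0$, and draw $w^\star$ uniformly and independently. This run can be coupled with a run in the MDP with secret $w^\star$ until one of two events occurs:

- (i) the learner completes a word that would make its list equal to $w^\star$;
- (ii) the learner samples from a non-absorbing node in phase $K$.

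Each sample proposes at most one list, so (i) has probability at most $Tq^{-k}$.

For (ii), let $N_t$ count the non-absorbing nodes at the start of phase $t$ from which a sample is drawn. Then $N_1\le T$. Each such node gives rise to at most $b^g$ samples that end phase $t$. Each of these avoids $\mathsf{lose}$ with conditional probability at most $\kappa_+$. Thus $\mathbb EN_{t+1}\le\mathbb EN_t/4$, and (ii) has probability at most $T4^{-(K-1)}\le Tq^{-k}$.

A $\Delta/2$-optimal policy must begin with an optimal action. In $\mathcal M_0$, the first action $(i,j,c)$ of the output policy is independent of $w^\star$. By Step 3, it can be optimal for $w^\star$ only if $w^\star=0$ or $w_{i,j}^\star=c$. The average success probability is therefore at most
$$1/q+(2T+1)q^{-k}.$$
This is at least $3/4$ only if $T\ge(q^k-4)/8$. ∎

### 5.3 Proofs of the corollaries

**From regret to sample complexity.** Run Algorithm 1 with $\delta=1/8$ for $N=\lceil48Hn_0/\Delta\rceil$ episodes, and output a uniformly random $\pi^{(n)}$. On the event of Theorem 1, Markov's inequality shows that this policy is $\Delta/2$-optimal with probability at least $7/8$. On the same event, the run uses at most $H(N+b^kn_0)$ samples, and we stop it if it would exceed that budget. Hence
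$$T^\star\le(49H^2/\Delta+Hb^k)\,n_0.\tag{12}$$

**Proof of Corollary 1.** A learner need not use its full allowance, so for the upper bound we may replace $b$ by $\min\{b,\lceil8\sqrt{d+1}\rceil\}$. Take $\ell=1$ and the least $k$ satisfying (1). Then $b^k=O(d)$. If $b$ was reduced, then $k=1$. Otherwise $k-1\le\log_b(8\sqrt{d+1})$. In both cases (12) gives (7).

For the lower bound, let $K_0=2+\log_2d\cdot\log A$. The hypotheses give $\log b+\log(8K_0)=o(\log d)$. Choose $m\to\infty$ slowly enough that $m(\log b+\log(8K_0))=o(\log d)$, and set
$$g=\left\lfloor\frac1{\log b}\Big(\frac{\log d}{2(m+1)}-3\log(8K_0)\Big)\right\rfloor,\qquad k=gm,\qquad q=\lfloor A/k\rfloor.$$
Then $k=(\frac12-o(1))\log_bd$, $q=A^{1-o(1)}$, $K\le K_0$ and $2gK=d^{o(1)}$. Theorem 2 applies for large $d$, with $q^k=d^{(1/2-o(1))\log_bA}$. ∎

The first row of the table in Section 1.3 is Theorem 2 with $b=m=1$, $q=2$ and $g=\lfloor d^{1/12}/8\rfloor-1$.

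**Proof of Corollary 2.** If $b\ge8\sqrt{d+1}$, the preceding proof uses $k=\ell=1$, and (12) is polynomial and free of $A$. Otherwise take $k=1$ and $\ell=\lceil512d/b^2\rceil=O(d/b^2)$. For $b\ge20$,
$$\tau^2\le e(1+d/\ell)\le b^2/64.$$
Thus (1) holds and $D\le b^{2\ell}$, and the upper bound follows from (12).

For the lower bound, use Section 5.2 with $g=m=1$. Property (K3) is now automatic. In (10), the word $y^\circ$ and the first kernel are determined by $(s,a)$, so $M+1$ features suffice. The gap is at least $H_0/M^2$.

Let $n\in(d/4,d/2]$ be a power of two, and let $\gamma=1/(20b)$. For small $c_0$ we have $\gamma n\ge1$. Suppose that $q$ vectors in $\{\pm1\}^n$ have pairwise inner products of magnitude at most $\gamma n$. Append $\lceil2\gamma n\rceil$ ones to each, obtaining vectors of length $M\le1.15n$. Let every $\kappa_t$ be their normalized inner product. Then (K1) and (K2) hold with $\kappa_-=\gamma/1.15$ and $\kappa_+=4\gamma$.

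We also have $M+1\le d$. Since $q\le2^n$ and $H\ge d^2$, we have $H\ge2K$, and the gap is at least $1$. Step 5 therefore gives $T^\star\ge(q-4)/8$ for $A=q$.

It remains to choose the vectors. Random signs and Hoeffding's inequality give $q=\lfloor e^{\gamma^2n/4}\rfloor=e^{\Omega(d/b^2)}$.

Alternatively, let $j=\lceil\gamma\sqrt n/2\rceil$. Take the vectors $\big((-1)^{\operatorname{Tr}f(x)}\big)_{x\in\mathbb F_n}$, where $f$ ranges over the $\mathbb F_n$-span of $X,X^3,\dots,X^{2j-1}$. By Lemma 5, their inner products have magnitude at most $(2j-2)\sqrt n\le\gamma n$. This gives $q=n^j=d^{\Omega(\sqrt d/b)}$. ∎

## 6 Discussion

Between online RL and unrestricted revisiting lies a range of quasi-polynomial complexities. They are governed by the number of steps, $\frac12\log_bd$, that a $b$-ary tree needs to outgrow the error amplification of linear prediction.

Several questions remain. We do not know whether the case $b=2$ can be solved in quasi-polynomial time. Our bounds do not identify the sharp exponent when $A$ is at most polylogarithmic in $d$. In Corollary 2, the exponents can differ by a factor of order $\log b$. Finally, like LinQ-LSVI-UCB, our algorithm needs a lower bound on the gap as input.

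## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Fix $h$. For a block at step $h$ with top pair $(s,a)$, write $Q=Q_h^\star(s,a)$.

**Step 1: ideal targets.** Starting from leaf $i$, follow the nodes handled by $\mathsf{Visit}$. Stop at the first node that lies at step $H+1$, opens a block, or has a sub-optimal optimistic action. Let $Y^i$ be the total reward from the top of the block to this node, plus $V^\star$ at this node. The variable $Y^i\in[0,H]$ is defined whether or not the ellipsoids are valid.

Only optimal actions are played between the leaf and the stopping node. The Bellman equation therefore gives
$$\mathbb E[Y^i\mid\text{history on arrival at leaf }i]=r^i+V^\star_{h+k'}(s^i).\tag{13}$$
No update occurs between these two nodes. If all ellipsoids are valid on arrival, (9) shows that the stopping node lies at step $H+1$ or opens a block, and that
$$L^i\le Y^i\le U^i.\tag{14}$$

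**Step 2: concentration.** Let $Y$ be the average of the $Y^i$. Define $\widehat Y$ as $\widehat U(\bar{\boldsymbol\theta})$ with each $U^i$ replaced by $Y^i$. Condition on the history just before $\pi$ is drawn.

Given $\pi$, each branch is a trajectory generated by $a$ followed by $\pi$. Indeed, its transitions are fresh draws, and its actions do not depend on the recursive calls. By (13), $\mathbb EY\le Q$.

The probability that a branch equals a given state–action sequence is the product of its transition probabilities, multiplied by the $\nu$-probability of agreeing with it. The latter is positive and is cancelled by $1/\nu^i$. Hence $\mathbb E\widehat Y$ is the mean of the right side of (13) under $a$ followed by the policy of $\bar{\boldsymbol\theta}$. That policy is optimal because $2\varepsilon<\Delta$. Thus $\mathbb E\widehat Y=Q$.

The score $\bar\zeta$ is determined before $\pi$ is drawn. Also, $\lambda Y\le\mu$ and $\lambda\widehat Y\le\lambda HA^{k-1}/\mu=\mu$. Apply Lemma 4 along the blocks at step $h$, padding with zeros if there are finitely many. With probability at least $1-\delta/2$, for every $h$ and every initial sequence of blocks at step $h$,
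$$\sum\bar\zeta^+\widehat Y\ge(1-\mu)\sum\bar\zeta^+Q-\frac{\log(4H/\delta)}\lambda,\tag{15}$$
$$\sum\bar\zeta^-Y\le(1+\mu)\sum\bar\zeta^-Q+\frac{\log(4H/\delta)}\lambda.\tag{16}$$

**Step 3: the weights.** The definitions of $\nu$ and $\widehat U$ give
$$(1-\mu)\sum_{\boldsymbol\theta}\omega_h\zeta^+\widehat U\le U\sum_{\boldsymbol\theta}\omega_h\zeta^+.$$
The cross term in (5) is nonpositive, so the total weight never increases. In particular, $\omega_h(\bar{\boldsymbol\theta})\le|\mathcal N|^k$.

For $0\le x\le\mu$, we have $\log(1+x)\ge(1-\mu)x$ and $\log(1-x)\ge-(1+\mu)x$. Since $\lambda\widehat U\le\mu$ and $\lambda U\le\mu$, taking logarithms in (5) yields
$$\sum\bar\zeta^+\big[(1-\mu)^2\widehat U(\bar{\boldsymbol\theta})-(1+\mu)U\big]\le\frac{k\log|\mathcal N|}{\lambda}.\tag{17}$$

Under the hypothesis of the lemma, (14) gives $\widehat U(\bar{\boldsymbol\theta})\ge\widehat Y$ and $L\le Y$. Combining (15)–(17) with $Q,U\le H$ and $4\mu H=\varepsilon$, we obtain
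$$\sum\big[\bar\zeta^+(Q-U-\varepsilon)+\bar\zeta^-(L-Q-\varepsilon)\big]\le R.$$
Each summand is at least
$$\bar\zeta^+\big(\langle x,\bar\theta_h\rangle-U-2\varepsilon\big)+\bar\zeta^-\big(L-\langle x,\bar\theta_h\rangle-2\varepsilon\big)=e,$$
because $|\langle x,\bar\theta_h\rangle-Q|\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

Since $B\le H/2+2\varepsilon\le H$ and $D\ge2$, we have $|\alpha|\le\xi$ and $0\le\rho\le4\xi/D\le2\xi$.

**Part (a).** The definition of $u$ gives $\|p\|_{\Lambda^{-1}}=1$. First-order optimality of $c$ gives $\langle p,\Lambda^{-1}p_\perp\rangle=0$. Put $v=\Lambda^{-1/2}p$, $\tilde v=\Lambda^{-1/2}\tilde p$ and $S=I+(\tilde v-v)v^\top$. Then
$$SS^\top=I-vv^\top+\tilde v\tilde v^\top,\qquad\det S=\langle v,\tilde v\rangle=1+\alpha.$$
Hence $\Lambda'=(1-\rho)\Lambda^{1/2}SS^\top\Lambda^{1/2}$ is positive definite. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
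$$\log\frac{\det\Lambda'}{\det\Lambda}=2\log(1+\alpha)+D\log(1-\rho)\ge2\alpha-D\rho-10\xi^2.$$
The claim follows from $\alpha\ge\eta(\bar u-\tau B)$ and $D\rho=4\eta\tau B$.

**Part (b).** Let $z=(\langle x,\bar\theta_h\rangle-c)/u$. By (3), $|z|\le1$. We have $\langle p,\psi(\bar\theta_h)\rangle=z^\ell$ and $\langle p_\perp,\psi(\bar\theta_h)\rangle=z^{\ell-1}$. Put
$$f=\alpha z-\sigma=\eta\frac{\bar u}u\big(\langle x,\bar\theta_h\rangle-y-\tau Bz\big),$$
so that $|f|\le\eta(H+\varepsilon+\tau B)\le2\xi$. Then
$$F'=(1-\rho)(F+G),\qquad\text{where }G=2z^{2\ell-1}f+z^{2\ell-2}f^2\text{ and }|G|\le5\xi.$$
It follows that
$$|F'-F|\le7\xi,\qquad F'-F\le2z^{2\ell-1}f-\rho F+14\xi^2.\tag{18}$$

Considering $|z|\ge1/\tau$ and $|z|<1/\tau$ separately, and using $\tau^{2\ell}=D$, we find
$$|z|^{2\ell-1}\le\tau z^{2\ell}+\tau/D.$$
Therefore
$$2z^{2\ell-1}f\le2\eta\frac{\bar u}u\Big(z^{2\ell-1}\big(\langle x,\bar\theta_h\rangle-y\big)-|z|^{2\ell-1}B\Big)+\frac\rho2.$$
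Substitute this into (18) and multiply by $\Phi'(F)=(2F-1)^+\in[0,1]$. Since $\Phi'(F)(\frac12-F)\le0$, definition (4) gives
$$\Phi'(F)(F'-F)\le2\eta e+14\xi^2.$$
Finally, $\Phi'$ is $2$-Lipschitz, so $\Phi(F')\le\Phi(F)+\Phi'(F)(F'-F)+49\xi^2$.

**Part (c).** Validity gives $|c|\le H+\varepsilon+u$ and $|y-c|\le H+\varepsilon+u$. Since $u\ge\Delta/4$, we have $\|(-c,x)\|_2/u\le10H/\Delta$. Thus
$$\|p\|_2\le(10H/\Delta)^\ell,\qquad\|p_\perp\|_2\le(10H/\Delta)^{\ell-1},\qquad|\sigma|\le\eta(2H+\varepsilon)\le1.$$
Hence $\|\tilde p\|_2\le1.35\,(10H/\Delta)^\ell$. The claim follows from $\operatorname{tr}\Lambda'\le\operatorname{tr}\Lambda+\|\tilde p\|_2^2$. ∎

### A.3 Proof of Lemma 3

Let $\gamma=1/(6b^g)$ and $\beta=1/(gK)$. Independently for each $(t,l)$, choose the functions $(\chi_{t,l,j})_{j\in[g]}$ as follows.

- With probability $1-\gamma$, they are independent uniformly random sign functions.
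- With probability $\gamma$, each is independently the constant $1$ with probability $e^{-\beta t}$, and uniformly random otherwise.

Write $\operatorname{dist}$ for Hamming distance. For $x\ne y$, the kernel in (K1) has mean
$$\bar\kappa_t(x,y)=\gamma e^{-\beta t\operatorname{dist}(x,y)}\in[\gamma/e,\gamma].$$
By Hoeffding's inequality and a union bound, the probability that some entry deviates from its mean by more than $\gamma\beta/14$ is at most
$$(K+1)q^{2g}\exp(-M\gamma^2\beta^2/392)\le e^{3K}e^{-3.5K}<1.$$
Fix an outcome with no such deviation. Since $1-e^{-\beta/4}\ge\beta/5$ and $5e<14$, we have
$$e^{-\beta/4}\bar\kappa_t(x,y)\le\kappa_t(x,y)\le e^{\beta/4}\bar\kappa_t(x,y)\qquad\text{for all }t\text{ and }x\ne y.\tag{19}$$
Property (K2) holds with $\kappa_-=\gamma e^{-5/4}$ and $\kappa_+=\gamma e^{1/4}$, because $\gamma\le1/6<e^{-7/4}$.

For (K3), we may assume that $y\ne y^\circ$. Neither word equals $x$. If $y^\circ=z$, then the left side is at most $\kappa_+^2$ and the right side is at least $\kappa_-$.

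Otherwise $y_J\ne z_J$, so all four entries are off-diagonal. We have $\operatorname{dist}(y,z)=\operatorname{dist}(y,y^\circ)+\operatorname{dist}(y^\circ,z)$. The triangle inequality then gives
$$t'\operatorname{dist}(x,y)+t\operatorname{dist}(y,z)\ge t'\operatorname{dist}(x,y^\circ)+t\operatorname{dist}(y^\circ,z)+(t-t')\operatorname{dist}(y,y^\circ).$$
The last term is at least $1$. So (K3) holds for the kernels $\bar\kappa_t$ with a factor $e^{\beta}$ to spare, which absorbs the four errors allowed by (19). ∎

### A.4 Auxiliary lemmas

**Lemma 4 (multiplicative Chernoff bounds).** Let $\lambda>0$, and let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$ with $0\le\lambda X_t\le\mu\le1$. Put $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each of the following holds for all $n$ simultaneously with probability at least $1-\delta'$:
$$\sum_{t\le n}X_t\ge(1-\mu)\sum_{t\le n}m_t-\frac{\log(1/\delta')}\lambda,\qquad\sum_{t\le n}X_t\le(1+\mu)\sum_{t\le n}m_t+\frac{\log(1/\delta')}\lambda.$$

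*Proof.* For $0\le x\le\mu$, we have $e^{-x}\le1-(1-\mu)x$ and $e^x\le1+(1+\mu)x$. Hence $\exp\big(\lambda\sum_{t\le n}((1-\mu)m_t-X_t)\big)$ and $\exp\big(\lambda\sum_{t\le n}(X_t-(1+\mu)m_t)\big)$ are nonnegative supermartingales starting at $1$. Ville's maximal inequality gives both claims. ∎

**Lemma 5 (Weil's bound; Carlitz and Uchiyama, 1957).** Let $n$ be a power of two, let $\operatorname{Tr}:\mathbb F_n\to\mathbb F_2$ be the trace, and let $f\in\mathbb F_n[X]$ have odd degree. Then
$$\Big|\sum_{x\in\mathbb F_n}(-1)^{\operatorname{Tr}f(x)}\Big|\le(\deg f-1)\sqrt n.$$
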